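# Gradual Federated Learning with Local Annealing: The Exact Limit of Subquadratic Communication in Rank-One Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated annealing-based federated learning lets devices search on their own data and ties them to the server only gradually. It is not known how far such local search can go on a nonconvex problem. In this paper, we answer this question exactly for rank-one matrix estimation in dimension $d$, with any fixed number of devices and any imbalance of the data. We propose a protocol in which the best-informed device anneals its local loss under a growing coupling to the server feedback. It uses $O(d\log d)$ bits. We prove that, away from phase-transition points, no protocol with $o(d^2)$ bits is asymptotically more accurate, whatever its number of rounds and its local computation. The optimal accuracy is given by a scalar recursion that depends only on the total signal strength and on the largest share held by one device. It can be strictly above the accuracy of approximate message passing on the pooled data. It can also be strictly below the centralized optimum, even with two devices.

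## I. Introduction

In federated learning (FL), several devices learn one model by exchanging messages much shorter than their datasets. The standard method, federated averaging (FedAvg), repeatedly replaces the local models by their average [1].

Nguyen, Kim, and Shim [2] observed that the average can be a poor guide early in training. Their simulated annealing-based FL (SAFL) lets devices rely on their own models at first and on the server later. They motivate this by the need to escape local minima, but their analysis assumes convexity or strong quasi-convexity. The motivating question is therefore open: *which traps can local search and gradual collaboration escape, and could another protocol do better?*

We study this question in a standard nonconvex problem. Device $k\in\{1,\dots,n\}$ holds
$$Y_k=\sqrt{\lambda_k/d}\;\theta\theta^T+W_k, \tag{1}$$
where $\theta\in\mathbb R^d$ is unknown and $W_k$ is Gaussian noise. If each data sample is a noisy copy of $\theta\theta^T$, then $\lambda_k$ is proportional to the number of samples at device $k$. The local loss is
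$$F_k(w)=\tfrac14\big\|Y_k-\sqrt{\lambda_k/d}\,ww^T\big\|_F^2 .$$

Two benchmarks are known for the pooled data: the accuracy of approximate message passing (AMP) [3] and the Bayes-optimal accuracy [4], [5]. For sparse signals, AMP can stop at a local optimum far below the Bayes accuracy. We show that the limit of FL is a third quantity. For example, two devices can escape a trap that neither escapes alone and that also stops AMP on their pooled data. With a different split of nearly the same amount of data, they cannot escape it without a quadratic amount of communication.

Our contributions are the following.

- We propose a gradual annealing protocol with a constant number of rounds (Section II).
- We compute its accuracy and prove that it is optimal among all protocols with $o(d^2)$ bits (Section III). The proof uses no hardness assumption. Its main tool is an inequality that bounds the evidence contained in any transcript by a potential of the devices' individual accuracies.
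- We determine the optimal false-alarm exponent for federated detection, and the recovery threshold for centered signals (Section IV).

AMP is known to be optimal among first-order methods [6] and among low-degree polynomials [7], [8]. These results restrict computation, so they do not cover a device that anneals to equilibrium. Communication and memory lower bounds for estimation [9]–[12] allow unlimited computation, but give orders of magnitude rather than the limiting accuracy. The closest is that of Dudeja and Hsu [11] for tensor PCA. Our protocol follows the turbo principle of iterative decoding [13], and growing couplings are used in [2], [14]. The main new result is the matching converse.

We use the following notation. The Euclidean, Frobenius, and operator norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{\rm op}$. A GOE matrix is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. Relative entropy is written ${\rm KL}$. For an orthogonal projection $P$, we put $P^\perp=I-P$. Limits are taken as $d\to\infty$, and $C,c>0$ are constants independent of $d$.

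## II. Proposed Gradual Annealing Protocol

Let $\lambda_1\ge\dots\ge\lambda_n>0$, and put $\lambda=\sum_k\lambda_k$ and $\mu=\lambda-\lambda_1$. We call device 1 the *leader* and the others *followers*. The entries of $\theta$ are i.i.d. with a known law $\mathsf p$.

In a *protocol*, devices write bits on a public transcript. The bits already written determine who writes next. Each bit is an arbitrary function of the transcript and of the writer's data and private coins. The output is a function of the transcript. Shared randomness can be fixed by averaging, so we omit it. FedAvg and SAFL, with $O(\log d)$ bits per coordinate and $o(d/\log d)$ rounds, are protocols with $o(d^2)$ bits.

The accuracy of an estimate $w$ is its squared overlap
$${\rm ov}(w)=\frac{\langle w,\theta\rangle^2}{d\,\|w\|^2},\qquad {\rm ov}(0)=0 .$$

For independent $\Theta\sim\mathsf p$ and $N\sim N(0,1)$, define
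$$\psi(\gamma)=\mathbb E\log\int e^{(\gamma\Theta+\sqrt\gamma N)u-\gamma u^2/2}\,\mathsf p(du),\qquad \Psi=2\psi' .$$
Let $G(\gamma)$ be the smallest global maximizer over $u\ge0$ of
$$J_\gamma(u)=\psi(\gamma+\lambda_1u)-\lambda_1u^2/4 .$$
The annealing schedule is given by the recursion
$$q_0=(\mathbb E\Theta)^2,\qquad q_{t+1}=G(\mu q_t),\qquad q_*=\lim_{t\to\infty}q_t . \tag{2}$$
Under the assumptions of Section III, this sequence is strictly increasing (Appendix A). Put $q_{-1}=0$, $c_t=\sqrt{q_t-q_{t-1}}$, and $\gamma_t=\mu q_t$.

> **Algorithm 1: Gradual annealing**
>
> **Initialize** $w_0=(\mathbb E\Theta)\mathbf 1$ and $z_{-1}=0$.
>
> **For** $t=0,\dots,T$:
>
> 1. The server obtains a unit vector $v_t$ from $w_t$ by Gram–Schmidt against $v_0,\dots,v_{t-1}$. If the residual is zero, it takes any orthogonal unit vector. Let $P_t$ project onto ${\rm span}(v_0,\dots,v_t)$.
> 2. Each follower sends $Y_kv_t$. The server forms
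> $$y_t=\sum_{k\ge2}\sqrt{\lambda_k/\mu}\;Y_kv_t,\qquad x_t=P_t^\perp y_t+\sqrt\mu\,c_tw_t,\qquad z_t=z_{t-1}+\sqrt\mu\,c_tx_t .$$
> 3. The leader sends the mean $w_{t+1}$ of the probability measure proportional to
> $$\exp\Big(-F_1(u)-\frac{\gamma_t}{2}\Big\|u-\frac{z_t}{\gamma_t}\Big\|^2\Big)\,\mathsf p^{\otimes d}(du). \tag{3}$$
>
> **Output** $w_T$.

All transmitted numbers are clipped to $[-d,d]$ and rounded to multiples of $1/d$. If some $J_{\gamma_t}$ has several maximizers, the followers first add a little noise to their data to break the tie (Appendix B).

The measure (3) is the equilibrium of local annealing with a penalty that ties the leader to the server feedback. The coupling $\gamma_t$ grows as the feedback becomes reliable, which is the principle behind SAFL. We place no limit on local computation, and Step 3 may take exponential time.

## III. Optimality Analysis

We use the following assumptions.

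- **A1.** The law $\mathsf p$ is supported on $[-b,b]$ and is not a point mass. Also $\mathbb E\Theta^2=1$ and $\mathbb E\Theta\ne0$.
- **A2.** The $W_k$ are independent GOE matrices, independent of $\theta$. The number $n\ge2$ and the $\lambda_k$ do not depend on $d$.
- **A3.** When all $\lambda_k$ are multiplied by $s$, the resulting limit $q_*(s)$ is continuous at $s=1$.

The function $q_*(s)$ is nondecreasing, so **A3** excludes only countably many scalings. Centered laws are treated in Section IV.

**Theorem III.1.** *Assume **A1** and **A2**, and let $\varepsilon>0$.*

*(a) For a suitable constant $T$, Algorithm 1 uses $O(d\log d)$ bits and satisfies $\mathbb P({\rm ov}(w_T)\ge q_*-\varepsilon)\to1$.*

*(b) If **A3** also holds, the output $\widehat w$ of any sequence of protocols with $o(d^2)$ bits satisfies $\mathbb P({\rm ov}(\widehat w)\le q_*+\varepsilon)\to1$.*

Part (b) also covers the final local model of any device, since that device can publish its direction with $O(d\log d)$ more bits.

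**Remark III.2.** The limit $q_*$ depends on the split of the data only through $\lambda_1$ and $\lambda$. Thus one annealing device is enough, and the followers gain nothing by doing more than multiplying vectors.

**Remark III.3.** Let $\varphi(q)=\psi(\lambda q)-\lambda q^2/4$. On the pooled data, AMP reaches the smallest solution $q_{\rm AMP}(\lambda)$ of $q=\Psi(\lambda q)$ [3], [7]. The Bayes accuracy $q_{\rm Bayes}(\lambda)$ is the global maximizer of $\varphi$ when this is unique [5]. If $\lambda_1<b^{-4}$, each $J_\gamma$ is strictly concave and $q_*=q_{\rm AMP}$. In general, the three quantities differ.

**Corollary III.4.** *Suppose that at some $\lambda=\lambda_c$ both $q_-=q_{\rm AMP}(\lambda_c)$ and some $q_+>q_-$ are global maximizers of $\varphi$. This holds for $\Theta=\alpha^{-1/2}{\rm Bernoulli}(\alpha)$ with $\alpha$ small. For every $\varepsilon>0$, there are two-device systems of each of the following kinds, with $\lambda$ arbitrarily close to $\lambda_c$.*

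*(a) Each device alone has Bayes accuracy at most $q_-$, and $q_{\rm AMP}(\lambda)\le q_-+\varepsilon$, but $q_*>q_+$.*

*(b) The devices have equal shares, **A3** holds, and $q_*\le q_-+\varepsilon$, but $q_{\rm Bayes}(\lambda)\ge q_+$.*

*Proof.* See Appendix A. ∎

We now prepare the proof of Theorem III.1. Define the potential
$$\Phi(r_1,\dots,r_n)=\psi\Big(\sum_k\lambda_kr_k\Big)-\frac14\sum_k\lambda_kr_k^2,\qquad \Phi_*=\Phi(q_*,\dots,q_*)=\varphi(q_*).$$
Here $r_k$ will be the accuracy of device $k$ when it last wrote. Each new bit changes only one $r_k$. The first lemma says that such a change cannot leave a neighborhood of $(q_*,\dots,q_*)$ without lowering $\Phi$.

**Lemma III.5.** *Assume **A1**–**A3**. For every small $\delta>0$ there is $g>0$ such that the following holds on $[0,b^2]^n$. If $|r_k-q_*|\le\delta$ for all $k$, then $\Phi(r)\le\Phi_*$. If this condition fails for exactly one $k$, then $\Phi(r)\le\Phi_*-g$.*

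*Proof.* See Appendix A. ∎

Let $\mathbb P_0$ be the law of pure noise, that is, $\theta=0$. The second lemma says that Algorithm 1 reaches $q_*$ and also certifies that a signal is present.

**Lemma III.6.** *Assume **A1** and **A2**. For every $\varepsilon>0$, Algorithm 1 can be run so that, for some $\bar q\in[q_*-\varepsilon,q_*]$,*
$$\|w_T\|^2/d\to\bar q,\qquad \|P_T\theta-w_T\|^2/d\to0\qquad\text{in probability}. \tag{4}$$
*The leader can then write one more bit, "accept" or "reject", such that $\mathbb P({\rm accept})\to1$ and $\mathbb P_0({\rm accept})\le e^{-d(\Phi_*-\varepsilon)}$ for large $d$.*

*Proof.* See Appendix B. ∎

We call this run the *warm-up*. Given any protocol, we run the warm-up first and let the leader write a dummy bit at the very end. The total length is $B=o(d^2)$. The third lemma shows that $\Phi$ cannot fall below the certified level. Its statement needs three definitions.

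*Refined data.* Fix $\tau,h\in(0,1/2)$ and put $\ell_k=\lambda_k/(1-\tau)$. We realize the data as
$$Y_k=\sqrt{1-\tau}\,X_k+\sqrt\tau\,\Xi_k,\qquad X_k=\sqrt{\ell_k/d}\,\theta\theta^T+U_k,$$
with independent GOE matrices $U_k,\Xi_k$. We also draw independent $h_k\sim{\rm Unif}[0,h]$ and $N_k\sim N(0,I_d)$, and set $\omega_k=h_k\theta+\sqrt{h_k}N_k$. Let $D_k$ consist of $X_k,\Xi_k,h_k,\omega_k$ and the coins of device $k$. The protocol uses only $Y_k$ and the coins. The purpose of $\Xi_k$ is to make the probability of each transcript a smooth function of $X_k$.

*Accuracies.* A *node* $\pi$ is a possible prefix of the transcript. The event that $\pi$ is reached has the form $\bigcap_k\{D_k\in A_k^\pi\}$. Hence the $D_k$ are independent given $\theta$ and this event.

Consider a node at or after the end of the warm-up. Device $k$ is *active* if it is the leader or has written after the warm-up, and *passive* otherwise. For an active device, let $\pi_k$ be the prefix ending with its last bit, and set
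$$m_k^\circ=\mathbb E[\theta\mid\pi_k\text{ is reached},D_k],\qquad r_k^\circ=\|m_k^\circ\|^2/d .$$
For a passive device, set $r_k^\circ=\bar q$.

*Snapshots.* A *snapshot* assigns a set $E_\pi\subseteq\mathbb R^d$ to each such node, with $E_\pi\cap E_{\pi'}=\emptyset$ whenever $\pi$ is a proper prefix of $\pi'$. It is thus a stopping rule that may look at $\theta$. Let $\mathcal E$ be the event that a node $\pi$ with $\theta\in E_\pi$ is reached, and call this node $\Pi$.

**Lemma III.7.** *Consider snapshots with $\liminf\mathbb P(\mathcal E)>0$, such that all nodes with $E_\pi\neq\emptyset$ have the same active devices. Let $p_0$ be the $\mathbb P_0$-probability of reaching one of these nodes. With $r^\circ$ evaluated at $\Pi$,*
$$\frac1d\log\frac1{p_0}\le\mathbb E[\Phi(r^\circ)\mid\mathcal E]+C_0(\tau+h)+o(1), \tag{5}$$
*where $C_0$ depends only on $b$, $n$, and $\lambda$.*

*Proof.* See Appendices C and D. ∎

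*Proof of Theorem III.1.* Since $w_T$ lies in the range of $P_T$, (4) gives ${\rm ov}(w_T)\to\bar q$. This proves (a).

For (b), take $\delta$ and $g$ from Lemma III.5, and let $M=\max_{[0,b^2]^n}|\Phi-\Phi_*|$. Choose $\eta>0$ small enough that $g(1-n\eta)-Mn^2\eta\ge g/2$. Then choose the warm-up tolerance $\varepsilon_0<\delta$ and $\tau,h$ so that
$$\varepsilon_0+C_0(\tau+h)<g\eta/2. \tag{6}$$
Define
$$\beta_k(\pi,\theta)=\mathbb P\big(|r_k^\circ-q_*|>\delta\mid\pi\text{ is reached},\theta\big).$$
At the end of the warm-up, $\beta_k=0$ for every follower. Afterwards, $\beta_k$ changes only when device $k$ writes.

Consider the snapshot that, after an accepting warm-up, stops at the first node where some $\beta_k>\eta$. We claim that $\mathbb P(\mathcal E)\to0$. Otherwise we may pass to a subsequence and restrict to one set of active devices, so that Lemma III.7 applies.

At the stopping node, exactly one device $j$ has $\beta_j>\eta$. Given $(\Pi,\theta)$, the events $\{|r_k^\circ-q_*|>\delta\}$ are independent. Exactly one occurs with probability at least $\beta_j(1-n\eta)$. Two or more occur with probability at most $n^2\eta\beta_j$. By Lemma III.5,
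$$\mathbb E[\Phi(r^\circ)\mid\Pi,\theta]\le\Phi_*-\beta_j\big(g(1-n\eta)-Mn^2\eta\big)\le\Phi_*-g\eta/2 .$$
On the other hand, $p_0\le e^{-d(\Phi_*-\varepsilon_0)}$ by Lemma III.6. This contradicts (5) and (6), and proves the claim.

At the final node we therefore have $\mathbb P(r_1^\circ>q_*+\delta)\le\eta+o(1)$. The leader wrote last, so $m_1^\circ$ is conditioned on the whole transcript. Let $v=\widehat w/\|\widehat w\|$. Comparing with the estimator $\omega_1/h_1$ gives
$$\mathbb E[\langle\theta-m_1^\circ,v\rangle^2\mid h_1]\le1/h_1 .$$
Hence ${\rm ov}(\widehat w)\le r_1^\circ+o(1)$ in probability. Since $\delta$ and $\eta$ can be arbitrarily small, (b) follows. ∎

## IV. Extension to Detection and Centered Signals

The same argument identifies the best federated test for the presence of a signal.

**Theorem IV.1.** *Assume **A1**–**A3**. Among tests that use $o(d^2)$ bits and satisfy $\mathbb P({\rm accept})\to1$, the supremum of $\liminf\frac1d\log\frac1{\mathbb P_0({\rm accept})}$ equals $\varphi(q_*)$.*

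*Proof.* Lemma III.6 gives the lower bound. For the upper bound, run a given test after the warm-up, and let every device write a final dummy bit. Take the snapshot of final nodes where the test accepts and all $\beta_k\le\eta$. By the preceding proof, its probability tends to one. Lemmas III.5 and III.7 bound the exponent by $\Phi_*+Mn\eta+C_0(\tau+h)$. The last two terms can be made arbitrarily small. ∎

We next consider centered signals, as in sparse PCA with random signs.

**Theorem IV.2.** *Assume **A1** and **A2**, but with $\mathbb E\Theta=0$. If $\lambda<1$ and $0$ is the unique maximizer of $J_0$, then ${\rm ov}(\widehat w)\to0$ in probability for every sequence of protocols with $o(d^2)$ bits.*

*Proof.* Here $\varphi(q)=\lambda(\lambda-1)q^2/4+o(q^2)$. Properties (T1) and (T2) of Appendix A therefore hold with $q_*=0$, and so does the conclusion of Lemma III.5, with $\Phi_*=0$.

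Omit the warm-up. Treat every device as passive until it writes, with $P_T=0$, $w_T=0$, and $\bar q=0$. The proof of Lemma III.7 does not use $\mathbb E\Theta\ne0$. The proof of Theorem III.1(b) now applies with the trivial bound $p_0\le1$. ∎

Both conditions are sharp up to boundary cases. If $\lambda>1$, the top eigenvector of the pooled matrix has positive overlap, and distributed power iteration finds it. If $J_0$ has a unique positive maximizer, the leader succeeds alone (see [5] for both facts). So the devices can start learning a centered signal only if ordinary PCA works or one of them needs no help.

## V. Conclusion

We determined the best accuracy of FL with subquadratic communication in rank-one estimation. It is attained by local annealing with a gradually increasing coupling to the server. The federation escapes a trap of AMP exactly when its best-informed device can escape it, given the feedback already collected from the others.

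The result concerns communication rather than running time, and it does not show that the particular update of [2] is optimal. The best accuracy for a prescribed number of rounds is not determined here.

## Appendix A: Proofs of Lemma III.5 and Corollary III.4

We use standard facts about the Gaussian channel [15]. The quantity $1-\Psi(\gamma)$ is the minimum mean squared error of $\Theta$ given $\sqrt\gamma\Theta+N$, and $\gamma/2-\psi(\gamma)$ is the mutual information. The function $\Psi$ is continuous, strictly increasing, and analytic on $(0,\infty)$. It satisfies $\Psi(0)=q_0$, $\Psi<1$, and $\Psi'\le b^4$.

**Monotonicity.** Every maximizer $u$ of $J_\gamma$ satisfies $u=\Psi(\gamma+\lambda_1u)$. In the variable $x=\lambda_1u$, the objective is $\psi(\gamma+x)-x^2/(4\lambda_1)$. Increasing $\gamma$ or $\lambda_1$ adds a strictly increasing function of $x$. This gives the following comparison.

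**(M)** If $\gamma$ and $\lambda_1$ increase, at least one strictly, then every new maximizer $u$ exceeds every old one.

Thus $G$ is strictly increasing and left-continuous, and ties occur for only countably many $\gamma$. It follows that $q_t$ increases strictly, that $q_*(s)$ is nondecreasing, and that $q_*=G(\mu q_*)=\Psi(\lambda q_*)$.

**Proof of Lemma III.5.** We first establish two properties.

**(T1)** *The point $q_*$ is the unique maximizer of $J_{\mu q_*}$.* If $u>q_*$ were another, (M) would give $q_*(s)>u$ for all $s>1$, contrary to **A3**.

**(T2)** *The point $q_*$ is a strict local maximizer of $\varphi$.* The derivative $\varphi'(q)$ has the sign of $\Psi(\lambda q)-q$. It is positive at each $q_{t+1}$, because
$$q_{t+1}=\Psi(\mu q_t+\lambda_1q_{t+1})<\Psi(\lambda q_{t+1}).$$
By analyticity, it is positive just left of $q_*$ and has a constant nonzero sign on some interval $(q_*,q_*+\delta_1)$. If that sign were positive, $\Psi(s\lambda\,\cdot)$ would have no fixed point in $[q_*,q_*+\delta_1)$ for $s>1$. This again contradicts **A3**.

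Now put $x_k=\lambda_k(r_k-q_*)$ and $x=\sum_kx_k$. Then
$$\Phi(r)-\Phi_*=\psi(\lambda q_*+x)-\psi(\lambda q_*)-\frac{q_*x}2-\sum_k\frac{x_k^2}{4\lambda_k}. \tag{7}$$
If exactly one $x_k$ is nonzero, (7) is negative by (T1) and $\lambda_k\le\lambda_1$.

Also $\Phi(r)\le\varphi(\sum_k\lambda_kr_k/\lambda)$, with equality only when all $r_k$ agree. By (T2), (7) is therefore negative in a punctured neighborhood of $(q_*,\dots,q_*)$.

By compactness, for small $\delta$ it is negative at every $r\ne(q_*,\dots,q_*)$ having at most one coordinate farther than $\delta$ from $q_*$. The closure of the set with exactly one such coordinate is compact and avoids $(q_*,\dots,q_*)$. This gives $g$. ∎

**Proof of Corollary III.4.** By analyticity, $\Psi(\lambda_cq)<q$ just right of $q_-$. Hence $q_{\rm AMP}$ is right-continuous at $\lambda_c$.

(a) Choose $\lambda_2=\mu$ so small that $q_{\rm AMP}(\lambda_c+\mu)\le q_-+\varepsilon$. For $\lambda_1=\lambda_c$, (M) shows that all maximizers of $J_{\mu q_0}$ exceed $q_+$. This remains true for $\lambda_1$ slightly below $\lambda_c$, so $q_*>q_+$. By (M), a device with strength below $\lambda_c$ has Bayes accuracy at most $q_-$.

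(b) Let $\lambda_1=\lambda_2=\lambda_c/2$. Write (7) around $q_-$. Since $\lambda_1<\lambda_c$ and $q_-$ maximizes $\varphi$, it is the unique maximizer of $J_{\mu q_-}$.

For $q$ slightly above $q_-$, every maximizer $u$ of $J_{\mu q}$ is thus close to $q_-$. If $u\ge q$, then $u\le\Psi(\lambda_cu)<u$, which is impossible. So all maximizers are below $q$. This persists for $\lambda$ slightly above $\lambda_c$, which we choose to satisfy **A3** and to have a unique maximizer of $\varphi$. Then $q_*\le q$, while $q_{\rm Bayes}\ge q_+$ by (M).

It remains to treat the Bernoulli law. Bounding a posterior probability by the posterior odds gives $\Psi(\gamma)\le\alpha e^{\gamma/\alpha}/(1-\alpha)$. At $\lambda=1/10$ and small $\alpha$, this gives $q_{\rm AMP}\le2\alpha$ and $\varphi(q_{\rm AMP})\le\alpha/10$. However, $\varphi(1)\ge1/40-H(\alpha)$, where $H$ is the binary entropy. So $q_{\rm AMP}$ is not a global maximizer.

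Let $\lambda_c$ be the infimum of those $\lambda$ for which $q_{\rm AMP}$ is not the unique global maximizer. Then $\lambda_c\geq b^{-4}$. By left-continuity of $q_{\rm AMP}$, the point $q_-$ is a global maximizer at $\lambda_c$.

The analytic function $\gamma/\Psi(\gamma)$ crosses the level $\lambda_c$ upward at $\lambda_cq_-$, so it is strictly increasing nearby. For $\lambda$ near $\lambda_c$, there is thus only one fixed point near $q_-$. If $q_-$ were the unique global maximizer, $q_{\rm AMP}$ would remain so beyond $\lambda_c$, a contradiction. ∎

## Appendix B: Proof of Lemma III.6

For a matrix $Y$ of strength $\ell$, write the likelihood ratio as
$$L_u(Y)=\exp\Big(\tfrac12\sqrt{\ell/d}\;u^TYu-\frac{\ell\|u\|^4}{4d}\Big).$$
Let $Z(z)$ and $m(z)$ be the total mass and the normalized mean of
$$L_u(Y_1)\,e^{\langle z,u\rangle-\gamma\|u\|^2/2}\,\mathsf p^{\otimes d}(du).$$
For $(z,\gamma)=(z_t,\gamma_t)$, this measure is proportional to (3).

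**Step 1: Stability of the leader's step.** Suppose that $\gamma>0$ and that $J_\gamma$ has a unique maximizer $q$. Let $z=\gamma\theta+\sqrt\gamma N$, with an independent $N\sim N(0,I_d)$. Let $z'$ be any random vector with $\|z'-z\|=o(\sqrt d)$ in probability. We claim that, in probability,
$$\frac{\log Z(z')}d\ge J_\gamma(q)-o(1),\qquad \frac{\langle m(z),\theta\rangle}d\to q,\qquad\frac{\|m(z)\|^2}d\to q,\qquad\frac{\|m(z')-m(z)\|^2}d\to0. \tag{8}$$
We use the interpolation bounds of [16], [17].

For the lower bound, give the matrix strength $s\lambda_1$ and the vector strength $\gamma+(1-s)\lambda_1q$, with $0\le s\le1$. Let $R=\langle u,\theta\rangle/d$ for a posterior sample $u$. Gaussian integration by parts gives
$$\frac{\partial}{\partial s}\mathbb E\log Z=\frac{\lambda_1d}4\,\mathbb E[R^2-2qR]\ge-\frac{\lambda_1q^2d}4 .$$
Hence $\mathbb E\log Z(z)\ge dJ_\gamma(q)$.

For the upper bound, fix a number $R$ and consider the slab $|\langle u,\theta\rangle/d-R|\le\epsilon$. There the term $\lambda_1\langle u,\theta\rangle^2/(2d)$ of $\log L_u(Y_1)$ is at most
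$$\lambda_1R\langle u,\theta\rangle-\lambda_1d(R^2-\epsilon^2)/2 .$$
Let $Z_R$ be the integral over all $u$ after this replacement. It bounds the contribution of the slab to $Z(z)$.

Interpolate from the Gaussian process $\sqrt{\lambda_1|R|}\langle N',u\rangle$, with a fresh $N'\sim N(0,I_d)$, to $\frac12\sqrt{\lambda_1/d}\,u^TW_1u$. Subtract half the variance throughout. If $R_{12}$ is the normalized inner product of two samples, the derivative of the expected logarithm is
$$-\tfrac14\lambda_1d\,\mathbb E\big[R_{12}^2-2|R|R_{12}\big]\le\lambda_1R^2d/4 .$$
At the initial point, the coordinates decouple. With $a=\gamma+\lambda_1|R|$ and $a'=\gamma+\lambda_1R$, each contributes
$$\mathbb E\log\int e^{(a'\Theta+\sqrt aN)u-au^2/2}\,\mathsf p(du)\le{\rm KL}\big(a'\Theta+\sqrt aN\,\big\|\,\sqrt aN\big)=\psi(a'^2/a).$$
The inequality holds because the integral is a density with respect to $N(0,a)$. Thus
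$$\frac1d\mathbb E\log Z_R\le\psi(a'^2/a)-\frac{\lambda_1R^2}4+\frac{\lambda_1\epsilon^2}2 .$$
The first two terms sum to $J_\gamma(R)$ for $R\ge0$, and to less than $J_\gamma(|R|)$ for $R<0$. Their sum has a unique maximum at $R=q$.

Both $\log Z$ and $\log Z_R$ are $C\sqrt d$-Lipschitz in the Gaussian variables and have bounded differences in the $\theta_i$. Deviations of order $d$ therefore have exponentially small probability. Covering by finitely many slabs, we obtain for each $\epsilon>0$
$$\mathbb P\big(|\langle u,\theta\rangle/d-q|>\epsilon\big)\le e^{-cd}.$$
By Bayes' rule, the same bound holds for two independent posterior samples. Replacing $z$ by $z'$ changes all weights by a factor $e^{o(d)}$. Hence $\|m(z)\|^2$, $\langle m(z),m(z')\rangle$, and $\|m(z')\|^2$ all equal $qd+o(d)$. This proves (8).

**Step 2: The iteration.** Choose $T$ so large that $q_T$ and $q_{T+1}$ are close to $q_*$. By adding noise, the followers can replace $\mu$ by any $\mu'<\mu$. Each $q_t$ is left-continuous in $\mu'$, and $\mu'q_t$ is strictly increasing. We can therefore choose $\mu'$ arbitrarily close to $\mu$ with no ties up to round $T$. We keep the notation $\mu,q_t$ and put $\bar q=q_T$.

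Let $W=\sum_{k\ge2}\sqrt{\lambda_k/\mu}\,W_k$. Condition on $\theta$, $Y_1$, and the exact earlier replies. By the usual Gaussian conditioning for adaptive queries [18], $W$ is still GOE on the range of $P_{t-1}^\perp$. Thus
$$P_t^\perp Wv_t=P_t^\perp N'_t,\qquad \langle v_t,Wv_t\rangle\sim N(0,2),$$
where the $N'_t\sim N(0,I_d)$ and these scalars are all independent, and independent of $(\theta,Y_1)$.

Define the ideal observations $x_t^\circ=\sqrt\mu c_t\theta+N'_t$. Put $w_0^\circ=w_0$ and $w_{t+1}^\circ=\mathbb E[\theta\mid Y_1,x_0^\circ,\dots,x_t^\circ]$. The statistic $\sqrt\mu\sum_{s\le t}c_sx_s^\circ$ is sufficient for these observations and has the form used in Step 1, with $\gamma=\gamma_t$. By (8) and the tower property,
$$\langle w_t^\circ,\theta\rangle/d\to q_t,\qquad\langle w_s^\circ,w_t^\circ\rangle/d\to q_{\min(s,t)} .$$
The limiting Gram matrix is nonsingular.

Suppose inductively that $w_s=w_s^\circ+o(\sqrt d)$ for $s\le t$. Then $P_t\theta=w_t+o(\sqrt d)$ and $\langle v_t,\theta\rangle/\sqrt d\to c_t$. Hence $x_t=x_t^\circ+o(\sqrt d)$, and (8) gives $w_{t+1}=w_{t+1}^\circ+o(\sqrt d)$. Rounding does not affect these estimates. This proves (4).

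**Step 3: The certificate.** Using the exact replies, define
$$\mathcal T=Z(z_T)\prod_{t=0}^T\exp\Big(-\frac{\mu c_t^2\|w_t\|^2}2+\frac{\sqrt{\mu d}\,c_t^2\langle v_t,y_t\rangle}2-\frac{\mu dc_t^4}4\Big).$$
Fix $u$. Under $\mathbb P_0$, given $Y_1$ and the past, the mean of $\exp(\sqrt\mu c_t\langle x_t,u\rangle-\mu c_t^2\|u\|^2/2)$ is
$$\exp\big(\mu c_t^2[\langle w_t,u\rangle-\|P_tu\|^2/2]\big)\le\exp\big(\mu c_t^2\|w_t\|^2/2\big).$$
Also $\langle v_t,y_t\rangle$ is an independent $N(0,2)$ variable, and $\mathbb E_0L_u(Y_1)=1$. Therefore $\mathbb E_0\mathcal T\le1$.

Under $\mathbb P$, we have $\langle v_t,y_t\rangle=\sqrt{\mu d}\,c_t^2+o(\sqrt d)$. Since $2c_t^2q_t-c_t^4=q_t^2-q_{t-1}^2$, Steps 1 and 2 give
$$\frac1d\log\mathcal T\ge J_{\gamma_T}(q_{T+1})-\frac{\mu q_T^2}4-o(1)\ge\Phi_*-\frac\varepsilon3$$
with probability tending to one, for suitable $T$ and $\mu'$.

From the rounded replies, the leader computes $\log\mathcal T$ up to $O(1)$, unless clipping occurs. Clipping has probability at most $e^{-cd^2}$. The leader accepts if the computed value exceeds $d(\Phi_*-\varepsilon/2)$. Markov's inequality completes the proof. ∎

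## Appendix C: Gaussian Structure at a Snapshot

In Appendices C and D, expectations are taken under $\mathbb Q=\mathbb P(\cdot\mid\mathcal E)\le C\,\mathbb P$, and $C$ may depend on $\tau$ and $h$. For scalars, $a\approx a'$ means $\mathbb E|a-a'|\to0$. For vectors, it means $\mathbb E\|a-a'\|^2=o(d)$. We write $\widehat X_k=X_k/\sqrt d$ and $\widehat U_k=U_k/\sqrt d$. Their operator norms have bounded moments.

Given $(\Pi,\theta)$, the $D_k$ are independent, with laws $\mathbb P_\theta(\cdot\mid A_k^\Pi)$. We split $\widehat U_k\theta$ into a part that can be expressed through a publishable vector $\xi_k$, and a hidden part $\zeta_k$.

**Active devices.** Let $\rho_k$ be the $\mathbb Q$-law of $\theta$ given $(\Pi_k,D_k)$. Since $A_k^\pi=A_k^{\pi_k}$, Bayes' rule gives
$$\rho_k(du)\propto L_u(X_k)\,e^{\langle\omega_k,u\rangle-h_k\|u\|^2/2}\,\nu_{\Pi_k}(du), \tag{9}$$
where the measure $\nu_{\pi_k}$ does not depend on $D_k$. Let $m_k$ and $\Sigma_k$ be the mean and covariance of $\rho_k$. Put $r_k=\|m_k\|^2/d$ and
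$$\xi_k=\widehat X_km_k-\sqrt{\ell_k}(1-r_k)m_k,\qquad \zeta_k=\widehat X_k(\theta-m_k)-\sqrt{\ell_k}(1-r_k)(\theta-m_k).$$

**Passive devices.** With $P=P_T$, put $r_k=\bar q$ and
$$\xi_k=\widehat X_kw_T+P\widehat U_kP^\perp\theta,\qquad\zeta_k=P^\perp\widehat U_kP^\perp\theta .$$

In both cases, by $\|\theta\|^2/d\approx1$ and (4),
$$\widehat U_k\theta\approx\xi_k-\sqrt{\ell_k}\,r_k\theta+\zeta_k . \tag{10}$$

**Lemma C.1.** *Put $\xi=\sum_k\sqrt{\ell_k}\xi_k$ and $\gamma=\sum_k\ell_kr_k$, and let $i$ be an independent uniform coordinate.*

*(a) For every active device, $\mathbb E\|\Sigma_k\|_F^2\le Cd$, $r_k\approx r_k^\circ$, and $\mathbb E\langle\theta-m_k,\zeta_k\rangle=o(d)$.*

*(b) Every subsequential limit in law of $(\theta_i,\xi_i,\gamma)$ has the form $(\Theta,\Gamma\Theta+\sqrt\Gamma N,\Gamma)$, with $\Theta\sim\mathsf p$, $N\sim N(0,1)$, and $\Gamma$ independent.*

*Proof.* In Steps 1–3 we fix an active device and drop its index.

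**Step 1: Side information.** We use two facts about the observation $s\theta+\sqrt sN$ of a bounded random vector $\theta\sim\nu$.

- The posterior covariance satisfies $\frac{\partial}{\partial s}\mathbb E\,{\rm tr}\,\Sigma=-\mathbb E\|\Sigma\|_F^2$ (see [19]).
- If $m$ and $m^\circ$ are the posterior means computed from priors $\nu$ and $\nu^\circ$, then $\int_0^\infty\mathbb E\|m-m^\circ\|^2ds\le2\,{\rm KL}(\nu\|\nu^\circ)$ [20].

The pair $(h_k,N_k)$ is independent of the other variables under $\mathbb Q$. The first fact therefore gives $\mathbb E\|\Sigma\|_F^2\le b^2d/h$.

For the second, condition on $\pi_k$ and on $D_k$ without $(h_k,\omega_k)$. Let $p$ be the resulting conditional $\mathbb P$-probability of $\mathcal E\cap\{\Pi_k=\pi_k\}$. Conditioning on this event changes the law of $\theta$ by relative entropy at most $\log(1/p)$. A transcript has at most $B+1$ prefixes, so $\mathbb E[1/p]\le(B+1)/\mathbb P(\mathcal E)$. Hence $\mathbb E\|m-m^\circ\|^2=O(\log d)$ and $r\approx r^\circ$.

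Put $\Delta=\theta-m$ and $\sigma^2=1-r$. Given $(\Pi_k,D_k)$, the vector $\theta$ has law $\rho$. The covariance bound then gives
$$\frac{\langle\Delta,m\rangle}d\approx0,\qquad\frac{\langle\Delta,\theta\rangle}d\approx\frac{\|\Delta\|^2}d\approx\sigma^2,\qquad\chi^2:=\int\frac{\langle u,\Delta\rangle^2}{d^2}\rho(du)\approx0. \tag{11}$$
All these quantities are bounded.

**Step 2: The score of the transcript.** Let $K(X)=\mathbb P(D\in A^\pi\mid X)$. It does not depend on $\theta$, and it is smooth because of the noise $\Xi$. Let $\partial_{ij}$ denote differentiation in $X$ along $e_ie_j^T+e_je_i^T$. The symmetric matrix $S=(\partial_{ij}\log K)$ satisfies
$$S=\sqrt{(1-\tau)/\tau}\;\mathbb E[\Xi\mid X,\,D\in A^\pi].$$
Jensen's inequality gives $\mathbb E\|S\|_{\rm op}^4\le Cd^2$.

A standard Gaussian vector conditioned on an event of probability $K$ has a mean of squared norm at most $2\log(1/K)$. This bound is also the basis of [10]. There are at most $2^{B+1}$ nodes, so $\mathbb Q(K\le2^{-B-1}e^{-x})\le Ce^{-x}$. Hence $\mathbb E\|S\|_F^4\le CB^2$.

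Since $S$ is a function of $(\Pi_k,X)$, Hölder's inequality gives
$$\mathbb E\|S\Delta\|^2=\mathbb E\,{\rm tr}(S^2\Sigma)\le\mathbb E\big[\|S\|_{\rm op}\|S\|_F\|\Sigma\|_F\big]\le Cd\sqrt B=o(d^2). \tag{12}$$
Thus a short transcript is insensitive to the data in the direction of the device's own estimation error.

**Step 3: Integration by parts.** Let $f$ be a smooth, compactly supported function. Let $f_i$ be its value at the list consisting of $\theta_i$ and, for all devices $l$, the numbers $r_l$, $\xi_{l,i}$, $\zeta_{l,i}$, and (if $l$ is active) $m_{l,i}$.

Given $(\Pi,\theta)$ and the other devices' data, the density of $U$ is proportional to $K$ times the GOE density. Therefore
$$\mathbb E\sum_if_i(\widehat U\Delta)_i=\mathbb E\sum_i\nabla_if_i-\mathbb E\sum_if_i\sum_j\frac{\partial_{ij}m_j}{\sqrt d}+\mathbb E\sum_i\frac{f_i(S\Delta)_i}{\sqrt d}, \tag{13}$$
where $\nabla_i=d^{-1/2}\sum_j\Delta_j\partial_{ij}$. The last term is $o(d)$ by (12).

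By (9), $\partial_{ij}m=\sqrt{\ell/d}\;{\rm Cov}_\rho(u,u_iu_j)$. Using (11), we obtain
$$\sum_j\frac{\partial_{ij}m_j}{\sqrt d}=\sqrt\ell\int u_i\frac{\langle u-m,u\rangle}d\,\rho(du)\approx\sqrt\ell\,\sigma^2m_i ,$$
uniformly in $i$. Also $\zeta\approx\widehat U\Delta+\sqrt\ell\sigma^2m$. Thus (13) becomes
$$\mathbb E\sum_if_i\zeta_i=\mathbb E\sum_i\nabla_if_i+o(d).$$

We next compute $\nabla_if_i$. We have $\nabla_im=(\sqrt\ell/d)\,{\rm Cov}_\rho(u,u_i\langle u,\Delta\rangle)$. By Cauchy–Schwarz,
$$|\nabla_im_i|+|\nabla_ir|\le C\chi,\qquad\frac1d\sum_i\big|(\widehat X\nabla_im)_i\big|\le C\chi\|\widehat X\|_{\rm op}.$$
For any vector $a$, we also have
$$((\nabla_i\widehat X)a)_i=(\langle\Delta,a\rangle+\Delta_ia_i)/d .$$
Apply this with $a=m$ and $a=\theta$, and use (11). For a uniform $i$, we get $\nabla_i\xi_i\approx0$ and $\nabla_i\zeta_i\approx\sigma^2$ for the device under consideration. The variables of other devices do not depend on $X$ once $(\Pi,\theta)$ is fixed. Restoring the index $k$,
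$$\mathbb E[\zeta_{k,i}f_i]=\mathbb E\Big[(1-r_k)\frac{\partial f_i}{\partial\zeta_{k,i}}\Big]+o(1). \tag{14}$$

**Step 4: Deconvolution.** The listed variables are bounded in $L^2$. Pass to a subsequence along which they converge in law. In the limit, $r_k\le1$. By (14) and Stein's characterization, the limit of $\zeta_{k,i}$ is $N(0,1-r_k)$ given all the other listed variables. Uniform integrability then gives the last claim of (a).

The same conditional law holds for a passive device. Indeed, $A_k^\pi$ depends on $X_k$ only through $X_kP$. Given $(\Pi,\theta)$, the block $P^\perp U_kP^\perp$ is therefore an independent GOE matrix on the range of $P^\perp$, and $P$ has bounded rank.

Let $\bar g=\sum_k\sqrt{\ell_k}\widehat U_k\theta$ and $\bar\ell=\sum_k\ell_k$. By (10),
$$\bar g\approx(\xi-\gamma\theta)+\sum_k\sqrt{\ell_k}\zeta_k .$$
In the limit, the $i$th entry of the last sum is $N(0,\bar\ell-\gamma)$ given $(\theta_i,\xi_i,\gamma)$.

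By the law of large numbers, the empirical law of the pairs $(\theta_j,\bar g_j)$ converges in probability to $\mathsf p\otimes N(0,\bar\ell)$. Since $\gamma$ does not depend on $i$, the limit of $(\theta_i,\bar g_i)$ has this law and is independent of $\gamma$. Dividing conditional characteristic functions shows that $\xi_i-\gamma\theta_i$ is, in the limit, $N(0,\gamma)$ given $(\theta_i,\gamma)$. This proves (b). ∎

## Appendix D: Proof of Lemma III.7

Let $M_k$ be the rounded and clipped value of $(m_k,\xi_k)$ for an active device, and of $\widehat X_kw_T$ for a passive one. Each $M_k$ takes at most $e^{O(d\log d)}$ values.

Put $\Pi'=(\Pi,M_1,\dots,M_n)$. The event $\{\Pi'=\pi'\}$ has the form
$$\{\theta\in E_\pi\}\cap\bigcap_k\{D_k\in A_k'\}.$$
Write $a_k(\theta)=\mathbb P_\theta(A_k')$.

**Step 1: Decomposition.** The sum of $\prod_ka_k(0)$ over all possible $\pi'$ is at most $(B+1)p_0$. By Jensen's inequality and Bayes' rule,
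$$
\begin{aligned}
\log\frac1{(B+1)p_0}&\le\mathbb E\log\frac{\mathbb Q(\Pi')}{\prod_ka_k(0)}\\
&=\sum_k\mathbb E\log\frac{a_k(\theta)}{a_k(0)}-\mathbb E\,{\rm KL}\big(\mathbb Q(\theta\in\cdot\mid\Pi')\,\big\|\,\mathsf p^{\otimes d}\big)+O(1).
\end{aligned}\tag{15}
$$

**Step 2: The information term.** For $x\in\mathbb R^d$ and $s\ge0$, let
$$f_{x,s}(u)=\sum_i\Big[x_iu_i-\frac{su_i^2}2-\log\int e^{x_iv-sv^2/2}\,\mathsf p(dv)\Big].$$
Then $\int e^{f_{x,s}}d\mathsf p^{\otimes d}=1$. This function is $C\sqrt d$-Lipschitz in $x$ and $Cd$-Lipschitz in $s$.

Up to rounding and clipping, $\Pi'$ determines $\gamma$, and it determines $\xi$ apart from a component in the range of $P_T$. That range has bounded dimension. So $\xi$ is approximated, in the sense of $\approx$, by one of $d^{O(1)}$ vectors determined by $\Pi'$.

Apply the Donsker–Varadhan inequality to the maximum of the corresponding functions $f$. By Lemma C.1(b) and uniform integrability,
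$$\mathbb E\,{\rm KL}\big(\mathbb Q(\theta\in\cdot\mid\Pi')\,\big\|\,\mathsf p^{\otimes d}\big)\ge\mathbb Ef_{\xi,\gamma}(\theta)-o(d)=d\,\mathbb E\big[\gamma/2-\psi(\gamma)\big]-o(d). \tag{16}$$

**Step 3: The likelihood terms.** Put $\mathcal K_k={\rm KL}(\mathbb P_\theta(\cdot\mid A_k')\,\|\,\mathbb P_0(\cdot\mid A_k'))$. Then
$$\mathbb E\log\frac{a_k(\theta)}{a_k(0)}=\mathbb E\log\frac{d\mathbb P_\theta}{d\mathbb P_0}(D_k)-\mathbb E\mathcal K_k\le\frac{\ell_kd}4+\frac{hd}2-\mathbb E\mathcal K_k+o(d). \tag{17}$$
We claim that
$$\mathbb E\mathcal K_k\ge\frac{\ell_kd}4\,\mathbb E(1-r_k)^2-o(d). \tag{18}$$

For a passive device, the block $P^\perp X_kP^\perp$ is independent of $A_k'$ under both laws. This block alone contributes $\ell_k\|P^\perp\theta\|^4/(4d)$, which gives (18).

For an active device, $A_k'$ depends only on $\kappa=(\Pi_k,M_k)$. Let $\bar\nu_\kappa$ be the $\mathbb Q$-law of $\theta$ given $\kappa$. The variational characterization of mutual information gives
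$$\mathbb E\mathcal K_k\ge I_{\mathbb Q}(\theta;D_k\mid\kappa)=\mathbb E\,{\rm KL}(\rho_k\|\bar\nu_\kappa). \tag{19}$$
We bound the right side by a concentration argument that holds uniformly in $\kappa$, in the spirit of Subag [21].

Let $\widetilde m$ be the rounded $m_k$ recorded in $\kappa$. For $R>0$, define
$$H_\kappa(X)=\sup_\rho\Big\{\int\log L_{u-\widetilde m}(X)\,\rho(du)-{\rm KL}(\rho\|\bar\nu_\kappa)\Big\},$$
where the supremum is over probability measures with
$$\Big\|\int(u-\widetilde m)(u-\widetilde m)^T\rho(du)\Big\|_F^2\le Rd .$$
Unless it is identically $-\infty$, the function $H_\kappa$ is $C\sqrt R$-Lipschitz in $X$. It is at most $\log\int L_{u-\widetilde m}(X)\,\bar\nu_\kappa(du)$, so its mean under $\mathbb P_0$ is at most zero. Gaussian concentration gives
$$\mathbb P_0\big(H_\kappa(X_k)>d/R\big)\le e^{-cd^2/R^3}.$$

There are $e^{o(d^2)}$ values of $\kappa$. The likelihood ratio of $X_k$ under $\mathbb P$ relative to $\mathbb P_0$ has second moment at most $e^{Cd}$. Let $R\to\infty$ slowly enough. A union bound and Cauchy–Schwarz then show that $\max_\kappa H_\kappa(X_k)\le d/R$ with $\mathbb Q$-probability tending to one.

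By Lemma C.1(a), $\rho_k$ is feasible in the supremum with probability tending to one. On the exceptional events we use ${\rm KL}\ge0$ and the uniform integrability of $d^{-1}\log L$. Hence
$$
\begin{aligned}
\mathbb E\,{\rm KL}(\rho_k\|\bar\nu_\kappa)&\ge\mathbb E\log L_{\theta-m_k}(X_k)-o(d)\\
&=\frac{\sqrt{\ell_k}}2\,\mathbb E\langle\theta-m_k,\zeta_k\rangle+\frac{\ell_kd}4\,\mathbb E(1-r_k)^2-o(d).
\end{aligned}
$$
The equality uses (11) and the definition of $\zeta_k$. The first term is $o(d)$ by Lemma C.1(a). With (19), this proves (18).

**Step 4: Summation.** Substitute (16)–(18) into (15). Since
$$\sum_k\frac{\ell_k}4\big[1-(1-r_k)^2\big]=\frac\gamma2-\frac14\sum_k\ell_kr_k^2,$$
we obtain
$$\frac1d\log\frac1{p_0}\le\mathbb E\Big[\psi\Big(\sum_k\ell_kr_k\Big)-\frac14\sum_k\ell_kr_k^2\Big]+\frac{nh}2+o(1).$$
Replacing $\ell_k$ by $\lambda_k$ costs at most a constant multiple of $\tau$, with the constant depending only on $b$ and $\lambda$. Replacing $r$ by $r^\circ$ costs $o(1)$ by Lemma C.1(a). This is (5). ∎
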